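\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\GG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}{H^2_*}
\newcommand{\hh}{H^{-2}_*}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title[Reciprocity and the Minimaxmax Problem]{Reciprocity and the Minimaxmax Problem for Partially Hinged Plates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shape optimization; worst-case optimization; gap function; reciprocity; plates.}
\subjclass[2020]{35J40; 49Q10; 74K20.}

\begin{document}

\begin{abstract}
We give short proofs, based on reciprocity, of the main results of Berchio, Buoso, Gazzola and Zucco on the torsion of reinforced rectangular plates. The worst gap between the free edges under unit forces is the largest norm of an influence function. This yields worst forces in $L^p$, $1<p\le\infty$, and, for the stiffened plate, in the dual of the energy space. It also yields best reinforcements of given area in the four classes of those authors, provided that parallel arms of a cross may touch; an example shows that this proviso is needed. For a cross-type damper and loads concentrating on the free edges, one test function per Fourier mode gives the gap function and its asymptotics, without solving the plate equation.
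\end{abstract}

\maketitle

\section{Introduction}

A bridge deck twists when its two long sides move vertically in opposite directions, and a designer wants to limit this motion without knowing the load in advance. In the model of Ferrero and Gazzola \cite{FG}, the deck is a thin rectangular plate with hinged short edges and free long edges. Its twist is recorded by the \emph{gap function} of \cite{BBG}, the difference between the deflections of the long edges. Berchio, Buoso, Gazzola and Zucco \cite{BBGZ} asked which reinforcement makes the largest gap as small as possible under the worst force. They called this a \emph{minimaxmax problem}.

Their central result is that worst forces and best reinforcements exist \cite[Theorems 3.1 and 3.2]{BBGZ}. The proof combines weak continuity of the deflection, with respect to force and reinforcement together, with compactness of four classes of sets. Their longest proof is that of \cite[Theorem 6.1]{BBGZ}, which describes the gap function for a cross-type reinforcement when the load concentrates on the free edges. There the equation is solved on three strips, twelve constants per Fourier mode are matched, and the resulting series are estimated.

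Related minimaxmax problems were later studied in \cite{AG,Fa,BFG}. The existence proof in \cite[Section 3.1]{BFG}, which allows obstacles, again goes through weak continuity and takes the compactness of the four classes from \cite{BBGZ}. The Green function of the unreinforced plate was computed in \cite{BF}, and it is used in \cite[Section 3.2]{BFG} to bound worst-case deflections.

We reprove both the existence theorems and the asymptotic theorem by one device: \emph{treat the quantity to be measured as a load}. This is the classical reciprocity principle of Maxwell and Betti, which underlies the influence lines of structural engineering; see \cite{Ti}. Applied to the gap at a point, it turns the maximization over forces into the definition of a dual norm, and no weakly convergent sequence is needed. Applied to a Fourier coefficient of the gap, it replaces the three-strip problem by one integral in one variable. The test function for this purpose is not new: up to a factor, it is the odd part of the limit profile found in \cite[Section 10]{BBGZ}. The saving comes from using it at the start.

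No result of \cite{BBGZ} is used. Besides textbook analysis, we rely only on the coercivity of the plate energy and, for networks, on the theorems of Blaschke and Go\l\k{a}b, as does \cite{BBGZ}. Two details of the original statements need correction. Parallel arms of a cross must be allowed to touch (Proposition \ref{touch}), and the coefficient $\overline\omega_m$ in Theorem \ref{asym} need not be positive.

Section \ref{setting} fixes the notation, and Sections \ref{exist} and \ref{cross} contain the statements. The existence results are proved in Section \ref{pexist} and, independently, the asymptotic result in Section \ref{pasym}. Section \ref{ptouch} gives the example on crosses, and Section \ref{concl} some closing comments.

\section{The Plate and Its Two Reinforcements}\label{setting}

Fix $\Omega=\,]0,\pi[\,\times\,]-\ell,\ell[$, a Poisson ratio $\sigma\in\,]0,1[$ and a strength $d>0$. Let $\hs$ be the space of functions in $H^2(\Omega)$ vanishing for $x=0$ and $x=\pi$, and let $\hh$ be its dual. For measurable $A\subset\Omega$ put
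\[
(u,v)_A:=\int_A\big[\sigma\,\Delta u\,\Delta v+(1-\sigma)(u_{xx}v_{xx}+2u_{xy}v_{xy}+u_{yy}v_{yy})\big]\,dxdy .
\]
The integrand is a nonnegative symmetric form at each point. By \cite[Lemma 4.1]{FG}, $\|u\|:=(u,u)_\Omega^{1/2}$ is equivalent on $\hs$ to the $H^2$ norm. In particular, $\hs$ embeds into $C^{0,1/2}(\overline\Omega)$.

An open set $D\subset\Omega$ either stiffens the plate or damps the force. With $a_D(u,v):=(u,v)_\Omega+d\,(u,v)_D$, the two energies are
\[
\mathbb E_1(u):=\tfrac12a_D(u,u)-\langle f,u\rangle,\qquad
\mathbb E_2(u):=\tfrac12\|u\|^2-\int_\Omega\frac{fu}{1+d\chi_D},
\]
where $f\in\hh$ for $\mathbb E_1$ and $f\in L^1(\Omega)$ for $\mathbb E_2$. The minimizer $u=u_{f,D}\in\hs$ is characterized, respectively, by
\begin{equation}\label{EL}
a_D(u,v)=\langle f,v\rangle\qquad\text{or}\qquad (u,v)_\Omega=\int_\Omega\frac{fv}{1+d\chi_D}\qquad\forall v\in\hs .
\end{equation}
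For $z\in[0,\pi]$ set $\Lambda_zv:=v(z,\ell)-v(z,-\ell)$. The gap function, and its worst value over a class $\F$ of forces, are
\[
\GG_{f,D}(z):=\Lambda_zu_{f,D},\qquad \GG^\infty_D:=\sup_{f\in\F}\ \max_{z\in[0,\pi]}|\GG_{f,D}(z)| .
\]
The minimaxmax problem consists in minimizing $\GG_D^\infty$ with respect to $D$.

\section{Worst Forces and Best Reinforcements}\label{exist}

We take the forces in the dual $X^*$ of a space $X$, in either of the following cases:
\begin{equation}\label{X}
\begin{array}{lll}
X=\hs, & X^*=\hh & \text{(for $\mathbb E_1$)},\\[2pt]
X=L^q(\Omega), & X^*=L^p(\Omega),\quad 1<p\le\infty,\quad \frac1p+\frac1q=1 & \text{(for $\mathbb E_1$ or $\mathbb E_2$)}.
\end{array}
\end{equation}
Let $k_{z,D}\in\hs$ be the deflection of the stiffened plate under two opposite unit forces at $(z,\pm\ell)$, that is,
\begin{equation}\label{k}
a_D(k_{z,D},v)=\Lambda_zv\qquad\forall v\in\hs .
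\end{equation}
The \emph{influence function} $K_{z,D}\in X$ is $k_{z,D}$ for $\mathbb E_1$, and $k_{z,\emptyset}/(1+d\chi_D)$ for $\mathbb E_2$.

\begin{theorem}\label{worst}
In each case of \eqref{X}, let $\F$ be the unit sphere of $X^*$. For every open $D\subset\Omega$, the supremum defining $\GG^\infty_D$ is attained, and
\begin{equation}\label{dual}
\GG_D^\infty=\max_{z\in[0,\pi]}\|K_{z,D}\|_X .
\end{equation}
\end{theorem}

Next we recall the reinforcements of \cite[Definition 3.1]{BBGZ}. The parameters $N,M\in\mathbb N$, $\mu>0$, $L>0$ and $\eps\in\,]0,\ell[$ are fixed.

\begin{definition}\label{classes}
(a) \emph{Crosses} are the unions of $N$ arms $]x_i-\mu,x_i+\mu[\,\times\,]-\ell,\ell[$ and $M$ arms $]0,\pi[\,\times\,]y_j-\eps,y_j+\eps[$ contained in $\Omega$, with $x_{i+1}-x_i\ge2\mu$ and $y_{j+1}-y_j\ge2\eps$.

(b) \emph{Tiles} are the unions of $N$ open rectangles in $\Omega$, each of inradius at least $\eps$.

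(c) \emph{Networks} are the sets $\{P\in\Omega:\dist(P,\Sigma)<\eps\}$, where $\Sigma\subset\overline\Omega$ is compact and connected and $\mathcal H^1(\Sigma)\le L$.

(d) \emph{Trusses} are the open sets $D\subset\Omega$ such that every point of $\partial D$ is the vertex of an open circular sector, of angle $\eps$ and radius $\eps$, contained in $D$.
\end{definition}

\begin{theorem}\label{best}
In each case of \eqref{X}, let $\F\subset X^*$ be nonempty and bounded, for instance the unit sphere. Let $\kappa\in\,]0,2\pi\ell[$, and let $\D$ consist of the sets of area $\kappa$ in one of the classes (a)--(d). If $\D$ is nonempty, then $\GG_D^\infty$ attains its minimum over $\D$.
\end{theorem}

In \cite{BBGZ} the inequalities in (a) are printed as strict, but the proof there takes limits of crosses and so works with the class above. This reading is forced.

\begin{proposition}\label{touch}
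Consider $\mathbb E_2$ with $\F$ the unit sphere of $L^2(\Omega)$. Let $N=1$, $M=4$ and $\eps<\ell/4$. If $\mu$ is small enough, then $\GG^\infty_D$ has no minimum among the crosses with $y_{j+1}-y_j>2\eps$ for all $j$, which all have the same area.
\end{proposition}

\section{Cross-Type Dampers and Loads Near the Free Edges}\label{cross}

Here the energy is $\mathbb E_2$. Given an open set $I\subset\,]0,\pi[$ and $0\le\eps<\ell$, let
\begin{equation}\label{D}
D:=\big(]0,\pi[\,\times\,]-\eps,\eps[\big)\cup\big(I\times\,]-\ell,\ell[\big).
\end{equation}
For $\alpha>0$ and $g\in L^1(]0,\pi[)$ with $C_g:=\|g\|_{L^1}>0$, consider the load
\begin{equation}\label{f}
f_\alpha(x,y):=\frac{g(x)\,\rho_\alpha(y)}{2C_g},\qquad \rho_\alpha(y):=\frac{\alpha\sinh(\alpha y)}{\cosh(\alpha\ell)-1}.
\end{equation}
Note that $\rho_\alpha$ is a probability density on $]0,\ell[$. For integers $m\ge1$ put
\[
\gamma_m:=\frac2\pi\int_0^\pi\frac{g(x)\sin(mx)}{1+d\chi_I(x)}\,dx,\qquad
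\widehat\gamma_m:=\frac2\pi\int_0^\pi\frac{g(x)\sin(mx)}{1+d}\,dx .
\]
Finally, with $s_m:=\sinh(m\ell)$ and $c_m:=\cosh(m\ell)$, define
\begin{gather*}
Q_m:=(1-\sigma)m^3\big[(3+\sigma)s_mc_m+(1-\sigma)m\ell\big],\\
Y_m(y):=\frac{\big[2s_m+(1-\sigma)m\ell c_m\big]\sinh(my)-(1-\sigma)s_m\,my\cosh(my)}{Q_m}.
\end{gather*}

\begin{theorem}\label{asym}
For $\mathbb E_2$, with $D$ as in \eqref{D} and $f_\alpha$ as in \eqref{f}, we have $\GG_{f_\alpha,D}(x)=\sum_{m\ge1}\beta_m(\alpha)\sin(mx)$, where
\begin{equation}\label{beta}
\beta_m(\alpha)=\frac{\widehat\gamma_m}{C_g}\int_0^\eps\rho_\alpha Y_m\,dy+\frac{\gamma_m}{C_g}\int_\eps^\ell\rho_\alpha Y_m\,dy .
\end{equation}
As $\alpha\to+\infty$, the gap function converges uniformly on $[0,\pi]$ to $\sum_{m\ge1}\overline\beta_m\sin(mx)$, and for each fixed $m$
\begin{equation}\label{expansion}
\beta_m(\alpha)=\overline\beta_m-\frac{\overline\omega_m}{\alpha}+O\Big(\frac1{\alpha^2}\Big),
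\end{equation}
with
\[
\overline\beta_m:=\frac{\gamma_m}{C_g}\,\frac{2s_m^2}{Q_m},\qquad
\overline\omega_m:=\frac{\gamma_m}{C_g}\,\frac{m\big[(1+\sigma)s_mc_m+(1-\sigma)m\ell\big]}{Q_m}.
\]
\end{theorem}

These are the constants of \cite[Theorem 6.1]{BBGZ}. There $I$ is a union of $2N+1$ equally spaced intervals, $g\in L^2$, $\alpha\notin\mathbb N$, and the remainder is $o(1/\alpha)$. Observe that $\overline\omega_m$ has the sign of $\gamma_m$. The inequality $\overline\omega_m>0$ stated in \cite{BBGZ} therefore holds exactly when $\gamma_m>0$.

\section{Proofs of the Existence Theorems}\label{pexist}

We write $D_n\to D$ when $|D_n\triangle D|\to0$.

\begin{lemma}\label{rec}
For $f\in X^*$ we have $\GG_{f,D}(z)=\langle f,K_{z,D}\rangle$. Moreover, the map $(z,D)\mapsto K_{z,D}\in X$ is continuous.
\end{lemma}

\begin{proof}
For $\mathbb E_1$, equations \eqref{k} and \eqref{EL} give $\Lambda_zu_{f,D}=a_D(k_{z,D},u_{f,D})=\langle f,k_{z,D}\rangle$. For $\mathbb E_2$, use $k_{z,\emptyset}$ in the same way.

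Put $k=k_{z,D}$ and $w=k_{z',D'}-k$. By \eqref{k}, the H\"older embedding and the Cauchy--Schwarz inequality,
\begin{align*}
\|w\|^2\le a_{D'}(w,w)&=(\Lambda_{z'}-\Lambda_z)w+d\big[(k,w)_D-(k,w)_{D'}\big]\\
&\le\Big(C|z-z'|^{1/2}+d\,(k,k)_{D\triangle D'}^{1/2}\Big)\|w\| .
\end{align*}
Since $k$ is fixed, the last parenthesis tends to $0$ as $(z',D')\to(z,D)$. Thus $k_{z,D}$ is continuous with values in $\hs\subset L^\infty(\Omega)$, which settles the case of $\mathbb E_1$. For $\mathbb E_2$, note in addition that $D\mapsto(1+d\chi_D)^{-1}\in L^q(\Omega)$ is continuous, because $q<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{worst}]
By Lemma \ref{rec}, $\|K_{z,D}\|_X$ has a maximum at some $z_0$, and $|\GG_{f,D}(z)|\le\|K_{z_0,D}\|_X$ for all $z$ and all $f\in\F$. Equality holds at $z_0$ for a unit functional $f$ that norms $K_{z_0,D}$, and such an $f$ exists by the Hahn--Banach theorem.
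\end{proof}

\begin{proof}[Proof of Theorem \ref{best}]
By Lemma \ref{rec}, $\GG_D^\infty=\sup_{f,z}|\langle f,K_{z,D}\rangle|$ is a supremum of continuous functions of $D$, so it is lower semicontinuous. It is therefore enough to show that every sequence $\{D_n\}\subset\D$ has a subsequence with $\chi_{D_n}\to\chi_D$ a.e., for some $D$ in the same class. Dominated convergence then gives $D_n\to D$ and $|D|=\kappa$. We use the following consequence of the Lebesgue density theorem:
\begin{itemize}
\item[$(*)$] a measurable set $E$ is null if each of its points is the vertex of an open sector disjoint from $E$.
\end{itemize}

(a), (b). These sets are unions of a fixed number of rectangles, whose centers, directions and side lengths range over a compact set of admissible values. Along a subsequence all these parameters converge. Then $\chi_{D_n}\to\chi_D$ off the sides of the limit rectangles.

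(c). The theorems of Blaschke and Go\l\k{a}b \cite[Section 4.4]{AT} state that the nonempty compact connected sets $\Sigma\subset\overline\Omega$ with $\mathcal H^1(\Sigma)\le L$ form a compact family for the Hausdorff distance. So we may assume that $\dist(\cdot,\Sigma_n)\to\dist(\cdot,\Sigma)$ for such a set $\Sigma$. If $D$ is the network of $\Sigma$, then $\chi_{D_n}\to\chi_D$ off $E:=\{\dist(\cdot,\Sigma)=\eps\}$. Each point of $E$ lies on the boundary of an open disc of radius $\eps$ centered on $\Sigma$. This disc misses $E$, so $|E|=0$ by $(*)$.

(d). The functions $\delta_n:=\dist(\cdot,\R^2\setminus D_n)$ are $1$-Lipschitz and vanish outside $\Omega$, so a subsequence converges uniformly to some $\delta$. Define the open set $D\subset\Omega$ and the closed set $E$ by
\[
D:=\{\delta>0\},\qquad E:=\big\{P\notin D:\ \liminf_n\dist(P,D_n)=0\big\}.
\]
Each point of $D$ lies in $D_n$ for large $n$. Hence $\partial D\subset E$, and $\chi_{D_n}\to\chi_D$ off $E$.

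Let $P\in E$. Along a subsequence, the distances from $P$ to $D_n$ and to its complement both tend to $0$, so there are $P_n\in\partial D_n$ with $P_n\to P$. Take sectors $S_n\subset D_n$ with vertex $P_n$, as in Definition \ref{classes}. Along a further subsequence their axes converge, and define a congruent sector $S$ with vertex $P$. The inequality $\delta_n\ge\dist(\cdot,\R^2\setminus S_n)$ passes to the limit and gives $S\subset D$. This shows at once that $D$ is a truss and, by $(*)$, that $|E|=0$.
\end{proof}

The use of distances to the complements in (d) is standard; see \cite[Chapter 2]{HP}. The compactness theorem that \cite{BBGZ} quotes from that book concerns the stronger uniform cone property of Chenais \cite{Ch}, in which the sector chosen at $P\in\partial D$ can be translated to every point of $\overline D\cap B_\eps(P)$. Our proof covers that class too. Indeed, a point of $D\cap B_\eps(P)$ lies in $D_n\cap B_\eps(P_n)$ for large $n$, so the same limit applies to the translated sectors, and points of $\overline D\cap B_\eps(P)$ follow by approximation.

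\section{Proof of Theorem \ref{asym}}\label{pasym}

The function $Y_m(y)\sin(mx)$ is the influence function of the $m$-th Fourier coefficient of the gap.

\begin{lemma}\label{test}
For all $v\in\hs$,
\begin{equation}\label{mode}
\big(Y_m(y)\sin(mx),v\big)_\Omega=\int_0^\pi\big[v(x,\ell)-v(x,-\ell)\big]\sin(mx)\,dx .
\end{equation}
Moreover, $Y_m$ is odd and strictly increasing on $[-\ell,\ell]$, where $|Y_m|\le\frac1{(1-\sigma)m^3}$.
\end{lemma}

\begin{proof}
We drop the index from $Y_m,s_m,c_m,Q_m$. Differentiation gives
\begin{align}
Y'&=\frac mQ\Big[(1+\sigma)s\cosh(my)+(1-\sigma)m\big(\ell c\cosh(my)-ys\sinh(my)\big)\Big],\notag\\
Y''&=m^2Y-\frac{2(1-\sigma)m^2s}{Q}\sinh(my).\label{Y2}
\end{align}
Hence $Y'>0$ on $[-\ell,\ell]$, and
\begin{equation}\label{ends}
Y(\ell)=\frac{2s^2}{Q}\le\frac1{(1-\sigma)m^3},\qquad Y'(\ell)=\frac{m\big[(1+\sigma)sc+(1-\sigma)m\ell\big]}{Q}.
\end{equation}
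As $Y$ is odd, the second assertion follows.

Let $V(y):=\int_0^\pi v(x,y)\sin(mx)\,dx$, so that $V\in H^2(]-\ell,\ell[)$. Integrate by parts first in $x$, using $v=0$ on the short edges, and then in $y$. The left side of \eqref{mode} becomes
\begin{multline*}
\int_{-\ell}^\ell\Big[(Y''-\sigma m^2Y)V''+2(1-\sigma)m^2Y'V'+(m^4Y-\sigma m^2Y'')V\Big]dy\\
=\int_{-\ell}^\ell(Y''''-2m^2Y''+m^4Y)V\,dy+\big[AV'+BV\big]_{-\ell}^{\ell},
\end{multline*}
where $A:=Y''-\sigma m^2Y$ and $B:=(2-\sigma)m^2Y'-Y'''$. By \eqref{Y2}, the last integral vanishes and
\[
A=(1-\sigma)m^2\Big[Y-\frac{2s}{Q}\sinh(my)\Big],\qquad B=(1-\sigma)m^2\Big[Y'+\frac{2ms}{Q}\cosh(my)\Big].
\]
By \eqref{ends}, $A(\pm\ell)=0$ and $B(\pm\ell)=1$. What remains is $V(\ell)-V(-\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{asym}]
Test \eqref{EL} with $Y_m(y)\sin(mx)$. By \eqref{mode}, the $m$-th sine coefficient of $\GG_{f_\alpha,D}$ is
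\[
\beta_m(\alpha)=\frac2\pi\int_\Omega\frac{f_\alpha(x,y)\,Y_m(y)\sin(mx)}{1+d\chi_D(x,y)}\,dxdy .
\]
Integrating in $x$ and using that $\rho_\alpha Y_m$ is even, we get \eqref{beta}. Since $|\gamma_m|,|\widehat\gamma_m|\le C_g$ and $\rho_\alpha$ is a probability density,
\begin{equation}\label{dom}
|\beta_m(\alpha)|\le\frac1{(1-\sigma)m^3}\qquad\text{for all }\alpha>0 .
\end{equation}
In particular, the continuous function $\GG_{f_\alpha,D}$ is the sum of its sine series.

Fix $m$. Since $Y_m(0)=0$, two integrations by parts give
\begin{align*}
\int_0^\ell\rho_\alpha Y_m&=\frac{\cosh(\alpha\ell)Y_m(\ell)-\alpha^{-1}\sinh(\alpha\ell)Y_m'(\ell)}{\cosh(\alpha\ell)-1}+\frac1{\alpha^2}\int_0^\ell\rho_\alpha Y_m''\\
&=Y_m(\ell)-\frac{Y_m'(\ell)}{\alpha}+O\Big(\frac1{\alpha^2}\Big),
\end{align*}
while $\int_0^\eps\rho_\alpha=O(e^{-\alpha(\ell-\eps)})$. Inserting these estimates and \eqref{ends} into \eqref{beta} proves \eqref{expansion}. Finally, \eqref{dom} and dominated convergence give $\sum_m|\beta_m(\alpha)-\overline\beta_m|\to0$, which implies the uniform convergence.
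\end{proof}

\section{Proof of Proposition \ref{touch}}\label{ptouch}

This section is not needed for the three theorems. Write $k_z=k_{z,\emptyset}$. Lemmas \ref{rec} and \ref{test} give two expressions for the gap of the unreinforced plate under any $f\in L^2(\Omega)$. Comparing them, we find
\begin{equation}\label{kernel}
k_z(x,y)=\frac2\pi\sum_{m\ge1}Y_m(y)\sin(mz)\sin(mx).
\end{equation}
Since $|\sin(mz)|\le m\sin z$, we have $k_z^2\le C\sin^2z$, with $C$ depending only on $\sigma$.

Take a cross $D$ satisfying the strict inequalities. Since $y_3-y_2>2\eps$, after a reflection we may assume that $t:=y_3>\eps$. There is room to increase $t$ slightly. Let $J:=\,]0,\pi[\,\setminus\,]x_1-\mu,x_1+\mu[$. By Parseval's identity and the monotonicity of all the $Y_m$,
\begin{align*}
\frac{\partial}{\partial t}\int_Dk_z^2&=\int_J\big[k_z^2(x,t+\eps)-k_z^2(x,t-\eps)\big]dx\\
&\ge\Big(\frac2\pi\big[Y_1^2(t+\eps)-Y_1^2(t-\eps)\big]-2\mu C\Big)\sin^2z .
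\end{align*}
The last square bracket has a positive minimum over $t\in[\eps,\ell-\eps]$. So, if $\mu$ is small, increasing $t$ strictly decreases
\[
\|K_{z,D}\|_{L^2}^2=\int_\Omega k_z^2-\Big(1-\frac1{(1+d)^2}\Big)\int_Dk_z^2
\]
for every $z\in\,]0,\pi[$. The maximum in \eqref{dual} is always attained in this open interval, because $k_0=k_\pi=0$. Hence $\GG_D^\infty$ strictly decreases, and $D$ is not a minimizer. \qed

\section{Conclusions and Perspectives}\label{concl}

Formula \eqref{dual} removes the forces from the minimaxmax problem over a unit sphere, which becomes $\min_D\max_z\|K_{z,D}\|_X$. For $\mathbb E_2$ this involves no differential equation, since $K_{z,D}$ is the explicit kernel \eqref{kernel} divided by $1+d\chi_D$. That kernel is the difference of the Green functions of \cite{BF} with poles $(z,\pm\ell)$. Setting $y=\ell$ in \eqref{kernel} also recovers the gap under opposite point loads given in \cite[Proposition 5.1]{BBGZ}.

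We have not located the maximizing point $z$ or described the best reinforcements. Formula \eqref{dual} seems a convenient starting point for both questions.

\end{document}
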